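\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{A square-root barrier for variational variance change point detection with few components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how close two changes in variance can be before PRISCA, the variational method of Cappello and Madrid Padilla, loses them. We consider $T$ independent Gaussian observations with known baseline variance. On a segment of length $\Delta$, away from the ends, the variance differs from the baseline by $\kappa$, with a bounded ratio. Such a segment can be located once $\kappa^2\Delta\gg\log T$. We prove that if $\kappa\Delta=o(\sqrt T)$, then PRISCA, with its default initialization and any fixed number of components, returns only credible sets of size of order $T$, however long it runs. The cause is a barrier in the evidence lower bound, which stops every ascent method that has the same start and changes one component at a time. The threshold is sharp. If $\kappa\Delta/\sqrt T\to\infty$ and $\kappa^2T\gg\log T$, then PRISCA with two components localizes both changes at the minimax rate $\kappa^{-2}$. Its credible sets need order $T/\Delta$ sweeps to shrink to that size.
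\end{abstract}

\section{Introduction}

Many changes in variance are temporary: a signal becomes volatile, or a sensor goes quiet, and then the earlier behavior resumes. The statistical difficulty of locating such an episode is well understood. Suppose that the variances are bounded, the jumps have size $\kappa$, and the change points are $\Delta$ apart in a sequence of length $T$. Consistent localization is then possible when $\kappa^2\Delta\gg\log T$, and no estimator has error of smaller order than $\kappa^{-2}$ \cite{wyr}.

Cappello and Madrid Padilla \cite{cmp} proposed a fast Bayesian method, PRISCA, that attaches a credible set to each change in variance. It models the precision as a product of $L$ step functions and refits one factor at a time, adapting the sum of single effects of Wang et al.\ \cite{susie}. For one change point, \cite{cmp} proves a localization rate of $\sqrt T$ up to logarithms. For several change points, it shows that the algorithm increases an evidence lower bound (ELBO) and converges to a stationary point. It also suggests $\sqrt{T\log T}$ as a working minimum spacing, and reports that a few sweeps usually suffice, so that the cost is effectively $O(TL)$.

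The square root has since been removed from the single change point theory: Berlind et al.\ \cite{mich} obtain the rate $\kappa^{-2}\log T$. One might therefore expect the algorithm to resolve change points at logarithmic spacing as well. We show that, with a fixed number of components, it does not. As a condition on the spacing, the square root cannot be removed.

\subsection{Our contributions and related work}

Consider one episode in the interior of an independent Gaussian sequence with known baseline variance, and put $h=\kappa\Delta/\sqrt T$. We prove three things about the algorithm started from its default initialization.

(a) If $h\to0$ and $L$ is fixed, every credible set at every iteration has size of order $T$. This holds for any rule that modifies one component at a time without lowering the ELBO by more than a constant overall. If $h$ is polynomially small and $L=o(\log T/\log\log T)$, the sets have size $T^{1-o(1)}$.

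(b) In the same regime, if $L\ge2$ and $\kappa^2\Delta\gg\log T$, the ELBO stays below its maximum by an amount of order at least $\kappa^2\Delta$. Thus the variational family contains a much better fit, which the algorithm cannot reach.

(c) If $h\to\infty$ and $L=2$, the credible sets after $k$ sweeps have size of exact order $\kappa^{-2}\max\{1,T/(k\Delta)\}^2$. If also $\kappa^2T\gg\log T$, the output has the minimax error $O_P(\kappa^{-2})$. For fixed $\kappa$ and $\Delta$ just above $\sqrt T$, the running time is at least $T^{3/2-o(1)}$.

It is classical that two nearby changes can cancel in a statistic designed for one change; this motivates circular and wild binary segmentation \cite{cbs,wbs}. That observation concerns the first update only. Backfitting can amplify a weak signal over many sweeps, as (c) shows, so a lower bound must control the whole trajectory. The closest earlier work is a numerical example in \cite{susie}, where two nearby changes in mean are missed from the null start and found from a better one. We know of no earlier threshold for this phenomenon. The localization theorems of \cite{cmp,mich} concern a single change point, and we know of none for the iterates of PRISCA with two.

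Failure of mean-field inference has been proved in other models, for example in \cite{gjm}. Our lower bound borrows the idea of a free energy barrier, established by a first moment bound, from work on sampling \cite{bgj,bmnw}. The use of a forbidden range of values to stop an algorithm comes from overlap gap arguments \cite{ogp}. We also use a crude multiscale bound in the spirit of \cite{ds}. Barrier arguments usually require small steps. Here a step may move a change point across the whole sequence, and concavity of the ELBO in each factor replaces that requirement.

Section~\ref{sec:model} describes the model and the algorithm. Section~\ref{sec:theory} states the results, Section~\ref{sec:ext} gives extensions, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Supplementary Material.

\section{The product model and its fit}\label{sec:model}

\subsection{Model}

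Let $Y_1,\ldots,Y_T$ be independent centered Gaussian variables, scaled so that the known baseline variance is one. It is convenient to count time from the end. We write
\[
X_j=Y_{T+1-j}^2=v_j\xi_j,\qquad j=1,\ldots,T,
\]
where $v_j\ge0$ is the variance and the $\xi_j$ are independent $\chi^2_1$ variables.

A component is a pair $\theta=(n,s)$ with prior $\Pi=\pi\otimes\mathrm{Gamma}(a_0,a_0)$, where $\pi$ is a distribution on $\{1,\ldots,T\}$. It multiplies the precision at $j$ by $\lambda_j(\theta)=1+(s-1)\one\{j\le n\}$. (Our $s$ is the $s^2$ of \cite{cmp}.) The model has $L$ independent components and precision $\Lambda_j=\prod_l\lambda_j(\theta_l)$. Up to a constant, its log-likelihood is
\[
\ell_X(\Lambda)=\frac12\sum_{j=1}^T\{\log\Lambda_j-(\Lambda_j-1)X_j\}.
\]
Let $\cQ$ be the set of products $q=q_1\otimes\cdots\otimes q_L$ with all $\KL(q_l\|\Pi)$ finite. With a convenient additive constant, the ELBO is
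\[
\cL_X(q)=\E_q\,\ell_X(\Lambda)-\sum_{l=1}^L\KL(q_l\|\Pi)+\frac L2\log T .
\]
Write $\alpha_l$ for the law of $n$ under $q_l$, and $m_{l,j}=\E_{q_l}\lambda_j$. The point estimate of component $l$ is a mode of $\alpha_l$. For a fixed $p\in(0,1)$, the credible set $\CS(\alpha_l,p)$ collects indices in decreasing order of $\alpha_l$ until their mass exceeds $p$.

\subsection{Backfitting as an ascent sequence}

To update component $l$, PRISCA computes $R_n=\sum_{j\le n}X_j\prod_{l'\ne l}m_{l',j}$ and sets
\begin{equation}\label{eq:update}
\alpha_l(n)\propto\pi_n\,e^{R_n/2}\frac{\Gamma(a_0+n/2)}{(a_0+R_n/2)^{a_0+n/2}},
\qquad s\mid n\sim\mathrm{Gamma}\Big(a_0+\frac n2,\,a_0+\frac{R_n}2\Big).
\end{equation}
This maximizes $\cL_X$ over $q_l$. A sweep updates $l=1,\ldots,L$ in turn. The algorithm stops when the ELBO increment falls below a fixed tolerance.

The default initialization is $m_{l,j}=1$ for all $l$ and $j$. The updates depend on the other factors only through their means, so we may represent this start by
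\[
q^0=\{\pi\otimes\mathrm{Gamma}(T,T)\}^{\otimes L}.
\]

\begin{definition}
For $M\ge0$, an $M$-ascent sequence is a sequence $q^0,q^1,q^2,\ldots$ in $\cQ$ such that consecutive terms differ in at most one factor and $\cL_X(q^i)\ge\cL_X(q^0)-M$ for all $i$.
\end{definition}

PRISCA produces a $0$-ascent sequence. So do its variants with random or greedy update orders, or with damped updates. The sequence may depend on the data in any way.

\section{Theory}\label{sec:theory}

\subsection{Short segments}

Fix a constant $c_*\in(0,1/2)$.

\begin{assumption}\label{a1}
We have $v_j=1$ for $j\le c_*T$. The hyperparameter $a_0>0$ is fixed, and $c_*/T\le\pi_n\le1/(c_*T)$ for all $n$.
\end{assumption}

The condition on the prior is that of \cite{cmp}. Let $U$ be the uniform distribution on $\{1,\ldots,T\}$, and measure the departure from the baseline by
\[
\|v\|_*=\max_n\Big|\sum_{j\le n}(v_j-1)\Big|+\Big\{\sum_j(v_j-1)^2\Big\}^{1/2}.
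\]

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{a1} hold and let $\delta\in(0,1)$. There are a constant $C=C(\delta,a_0,c_*)$ and an event of probability at least $1-\delta$ on which the following is true. Let $L\ge1$, $M\ge0$ and $B=L\log(2L)+M$ satisfy
\begin{equation}\label{eq:cond}
1+\|v\|_*\le e^{-CB}\sqrt T .
\end{equation}
Then every term $q$ of every $M$-ascent sequence obeys
\[
\sum_l\KL(\alpha_l\|U)\le CB,\qquad
\min_l|\CS(\alpha_l,p)|\ge Te^{-CB/p},\qquad
\cL_X(q)\le\cL_X(q^0)+CB .
\]
\end{theorem}

The event does not depend on $L$, on $M$ or on the number of iterations. Hence the theorem covers any stopping rule, and any data-driven choice of $L$ within the range \eqref{eq:cond}. We now specialize to one episode.

\begin{assumption}\label{a2}
There are integers $c_*T\le a<b\le(1-c_*)T$ and a number $v\in[c_*,1/c_*]$, $v\neq1$, such that $v_j=v$ for $a<j\le b$ and $v_j=1$ otherwise.
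\end{assumption}

All of $a,b,v$ may depend on $T$. We set $\Delta=b-a$, $\kappa=|v-1|$ and $h=\kappa\Delta/\sqrt T$.

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}
\item[a.] Suppose that $h\to0$ and $L$ is fixed. The smallest credible set over all iterations of PRISCA, divided by $T$, has size bounded away from zero in probability. With probability tending to one, every point estimate produced by any update is at distance at least $c_*T/2$ from both change points.
\item[b.] Suppose that $h\le T^{-\eta}$ for a fixed $\eta>0$, that $L=o(\log T/\log\log T)$ and that $M=o(\log T)$. For each $\zeta>0$, with probability tending to one, all credible sets along all $M$-ascent sequences have at least $T^{1-\zeta}$ elements.
\end{enumerate}
\end{corollary}

In both cases, the rule of \cite{mich}, which keeps only sets of polylogarithmic size, reports no change. The rule of \cite{cmp} keeps sets of size up to $T/2$, so it may report a change, but only with one of these very large sets.

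The ELBO itself strongly favors the episode. Let $\phi(x)=(x-1-\log x)/2$, so that $\phi(v)\asymp\kappa^2$.

\begin{proposition}\label{prop}
Let Assumptions~\ref{a1} and~\ref{a2} hold, with $L\ge2$ and $\kappa^2\Delta/\log T\to\infty$. Then
\[
\sup_{q\in\cQ}\cL_X(q)\ge\cL_X(q^0)+(1-o_P(1))\,\Delta\phi(v).
\]
\end{proposition}

For example, let the variance double on $T^{0.49}$ consecutive points in the middle of the sequence. Two components can then gain order $T^{0.49}$ in the ELBO. Backfitting gains $O_P(1)$, even with infinitely many sweeps.

\subsection{Long segments}

The next result shows that the condition $h\to0$ cannot be relaxed to any larger order. We write $A_T\asymp_PB_T$ if $A_T/B_T$ and $B_T/A_T$ are both $O_P(1)$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold with $h\to\infty$. Run PRISCA from $q^0$ with $L=2$.
\begin{enumerate}
\item[a.] For any deterministic $k=k_T\ge1$, after $k$ sweeps,
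\[
|\CS(\alpha_l,p)|\asymp_P\frac1{\kappa^2}\max\Big\{1,\frac{T}{k\Delta}\Big\}^2,\qquad l=1,2 .
\]
\item[b.] For any fixed tolerance, with probability tending to one, the algorithm performs at least $c_*T/(2\Delta)$ sweeps before it stops.
\item[c.] Suppose also that $\kappa^2T/\log T\to\infty$. When the algorithm stops, and also uniformly over all sweeps $k\ge T/\Delta$ if it is left running,
\[
\max_{n\in\CS(\alpha_1,p)}|n-b|+\max_{n\in\CS(\alpha_2,p)}|n-a|=O_P(\kappa^{-2}).
\]
In particular, both point estimates have error $O_P(\kappa^{-2})$.
\end{enumerate}
\end{theorem}

The extra condition in part c holds whenever $\kappa$ is fixed or $\Delta\le T/\log T$. For a fixed jump and $L=2$, the error therefore drops from order $T$ to order one as $\Delta$ crosses $\sqrt T$. A sweep costs order $T$ operations, so part b gives a running time of order at least $T^2/\Delta$.

\section{Extensions}\label{sec:ext}

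\textbf{\textit{Vanishing variance.}} Theorem~\ref{thm:lower} places no lower bound on the variances. A segment with $v_j\in[0,1]$ has $\|v\|_*\le2\Delta$. For fixed $L$, the credible sets thus have size of order $T$ even if $o(\sqrt T)$ consecutive interior observations are exactly zero.

\textbf{\textit{Warm starts.}} A factor left at its initial value adds a constant to the ELBO. Fitting $L-1$ components and then adding a fresh one is therefore an ascent sequence for $L$ components, and Theorem~\ref{thm:lower} applies.

\textbf{\textit{Other priors on the scale.}} The proof of Theorem~\ref{thm:lower} uses only two properties of the Gamma prior: $\log s$ has a bounded density, and \eqref{eq:init} below holds. Both hold for any fixed prior under which $\log s$ has a bounded density that is continuous and positive at zero, if we start from $s$ uniform on $[1-T^{-1/2},1+T^{-1/2}]$. The theorem then holds for factors with $\E(s+|\log s|)<\infty$. This includes the half-Cauchy prior of \cite{cmp} with exact updates.

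\section{Discussion}\label{sec:disc}

For one interior episode and two components, backfitting needs the signal energy $\kappa^2\Delta$ to be of order $T/\Delta$, while order $\log T$ is statistically enough. To go below this threshold with a fixed number of components, a method must change the start, move several components together, or accept an unbounded loss in the ELBO along the way.

Two limitations remain. Theorem~\ref{thm:lower} does not cover polynomially many components, such as the choice $L=\lfloor T/30\rfloor$ in the simulations of \cite{cmp}. Theorem~\ref{thm:upper} treats two change points with $L=2$, and does not claim that spacing above $\sqrt T$ suffices for other configurations.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Throughout, $c$ and $C$ are positive constants that depend only on $\delta,a_0,c_*$ and may change from line to line. Intervals are sets of integers.

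\section{Auxiliary derivations for the model in Section~\ref{sec:model}}

Under $\Pi$, the variable $s+|\log s|$ has an exponential moment, so $\cL_X$ is finite on $\cQ$. Under $\mathrm{Gamma}(T,T)$ we have $\E s=1$ and $-1/T\le\E\log s\le0$. By Stirling's formula, its divergence from $\mathrm{Gamma}(a_0,a_0)$ is $\frac12\log T+O(1)$. Hence, for all data,
\begin{equation}\label{eq:init}
\cL_X(q^0)\ge-CL .
\end{equation}

Define $F(N,D)=N\phi(1+D/N)\ge0$. It is convex in $D$, and
\begin{equation}\label{eq:der}
\partial_DF=\frac{D}{2(N+D)},\qquad\partial_NF=-\phi\Big(\frac N{N+D}\Big).
\end{equation}
Put $D_n=R_n-n$. Since $\Gamma(x)\asymp x^{x-1/2}e^{-x}$ for $x\ge1/4$, the update \eqref{eq:update} satisfies, for a normalizing constant $Z$,
\begin{equation}\label{eq:post}
\alpha(n)\asymp\frac{e^{F(n+2a_0,D_n)}}{Z\sqrt n},\qquad
\hat s(n):=\E(s\mid n)=1-\frac{D_n}{2a_0+R_n}.
\end{equation}

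We also use the Gibbs inequality $\E_qf-\KL(q\|\mu)\le\log\int e^fd\mu$. Taking $f=\one_S\log(T/|S|)$ and $\mu=U$ gives
\begin{equation}\label{eq:set}
\alpha(S)\log(T/|S|)\le\KL(\alpha\|U)+\log2 .
\end{equation}

\section{Auxiliary lemmas for the proof of Theorem~\ref{thm:lower}}

These lemmas concern the data $\xi$, which have no change. For an interval $I$, let $\bar\xi_I$ be the average of $\xi$ over $I$, and let
\[
G(I)=|I|\,\phi(\bar\xi_I)=\max_{\lambda>0}\frac12\sum_{j\in I}\{\log\lambda-(\lambda-1)\xi_j\},\qquad G(\emptyset)=0 .
\]
The second expression shows that $G$ is subadditive over disjoint unions. The averages $\bar\xi_{(0,g]}$ form a reverse martingale, and $\phi$ is the Cram\'er transform of $\chi^2_1$. Applying Doob's inequality to $\exp(\vartheta m\bar\xi_{(0,g]})$, $g\ge m$, and optimizing over $\vartheta$ for each tail, we get
\begin{equation}\label{eq:chern}
\mathbb P\Big\{\sup_{g\ge m}\phi(\bar\xi_{(0,g]})>x/m\Big\}\le2e^{-x}.
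\end{equation}
In particular, $\E e^{(1-\varepsilon)G(I)}\le2/\varepsilon$ for $0<\varepsilon<1$.

\begin{lemma}\label{l:scan}
With probability at least $1-\delta$, every nonempty interval $I\subset\{1,\ldots,T\}$ has $G(I)\le20\log(T/|I|)+C$.
\end{lemma}

\begin{proof}
For each power of two $m\le T$, put $x_m=2\log(T/m)+\log(8/\delta)$. Apply \eqref{eq:chern} with $x=x_m$ to the left and to the right of each multiple of $m$. The total failure probability is at most $\sum_m4(T/m)e^{-x_m}\le\delta$.

If $|I|\ge3$, choose $m$ with $3m\le|I|<6m$. Some multiple of $m$ splits $I$ into two intervals with lengths in $[m,5m]$. By subadditivity, $G(I)\le10x_m$. If $|I|\le2$, then $G(I)\le2x_1$.
\end{proof}

Let $H(\Lambda)=\frac12\sum_j\xi_j(\sqrt{\Lambda_j}-1)^2$ and fix $\varepsilon=1/400$. The next lemma says that, without a change, both a large fitted signal and a concentrated location are costly.

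\begin{lemma}\label{l:null}
With probability at least $1-2\delta$, the bound of Lemma~\ref{l:scan} holds and, for all $L\ge1$ and $q\in\cQ$,
\[
\cL_\xi(q)+\varepsilon\,\E_qH+\varepsilon\sum_l\KL(\alpha_l\|U)\le CL\log(2L).
\]
\end{lemma}

\begin{proof}
Fix locations $\mathbf n=(n_1,\ldots,n_L)$ and order them, with $n_{(0)}=0$. Let $I_i=(n_{(i-1)},n_{(i)}]$, $g_i=|I_i|$ and $G=\sum_iG(I_i)$. The sequence $\Lambda$ equals a constant $\Lambda^{(i)}$ on $I_i$ and equals one after $n_{(L)}$. Direct calculation gives $H(\Lambda)=2\ell_\xi(\sqrt\Lambda)-\ell_\xi(\Lambda)$, and $\ell_\xi(\sqrt\Lambda)\le G$. Therefore
\[
\ell_\xi+\varepsilon H\le(1-\varepsilon)\ell_\xi+2\varepsilon G
=(1+\varepsilon)G-\frac{1-\varepsilon}2\sum_{i:g_i\ge1}g_i(e^{x_i}-1-x_i),
\]
where $x_i=\log(\Lambda^{(i)}\bar\xi_{I_i})$.

Under the prior, the jumps of $\log\Lambda$ are independent. Each is a sum of one or more variables $\log s_l$, so its density is at most $C$. The map from the jumps to the $x_i$ has unit Jacobian, so the $x_i$ have joint density at most $C^L$. Also, for $t\ge1/4$,
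\[
\int e^{-t(e^x-1-x)}dx=e^t\,\Gamma(t)\,t^{-t}\le Ct^{-1/2}.
\]
Thus the prior integral of $e^{\ell_\xi+\varepsilon H}$ over the scales is at most $C^LT^{-L/2}w(\mathbf n)$, where
\[
w(\mathbf n)=\prod_{i=1}^Le^{(1+\varepsilon)G(I_i)}\Big(\frac T{g_i\vee1}\Big)^{1/2}.
\]
Apply the Gibbs inequality first to the scales given $\mathbf n$, and then to $\mathbf n$. Using $\pi_n\le C/T$, the left side of the lemma is at most
\[
CL+\E_q\log w-(1-\varepsilon)\sum_l\KL(\alpha_l\|U)\le CL+(1-\varepsilon)\log Z_L,
\]
where $Z_L=T^{-L}\sum_{\mathbf n}w(\mathbf n)^{1/(1-\varepsilon)}$.

We have $(1+\varepsilon)/(1-\varepsilon)\le(1-\varepsilon)+4\varepsilon$ and $1/(2-2\varepsilon)+80\varepsilon\le3/4$. Hence, on the event $\mathcal A$ of Lemma~\ref{l:scan},
\[
w(\mathbf n)^{1/(1-\varepsilon)}\le C^L\prod_ie^{(1-\varepsilon)G(I_i)}\Big(\frac T{g_i\vee1}\Big)^{3/4}.
\]
The $G(I_i)$ are independent, and at most $L!$ vectors $\mathbf n$ share the same gaps. It follows that
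\[
\E(Z_L\one_{\mathcal A})\le L!\,C^L\Big\{\frac1T\sum_{g=0}^T\Big(\frac T{g\vee1}\Big)^{3/4}\Big\}^L\le L!\,C^L .
\]
Markov's inequality at level $\delta2^{-L}$ and a union bound over $L$ finish the proof.
\end{proof}

Independence of the factors now converts control of $H$ into control of each component.

\begin{lemma}\label{l:amp}
Suppose that $\bar\xi_I\ge1/2$ for all intervals with $|I|\ge\sqrt T$. Let $B_1\ge1$ and $T\ge e^{CB_1}$, with $C$ large enough. Put $t_*=Te^{-5B_1}$. If $q\in\cQ$ has $\E_qH\le B_1$ and $\KL(\alpha_l\|U)\le B_1$, then
\[
\alpha_l(n\ge t_*)\ge\tfrac12,\qquad
\E_{q_l}\big[|s-1|\one\{n\ge t_*\}\big]\le e^{CB_1}/\sqrt T .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:set}. Let $J$ be the interval of indices $j$ with $1/4\le\alpha_l(n\ge j)\le3/4$. Together with the last index at which $\alpha_l(n\ge j)>3/4$, it has mass above $1/2$. By \eqref{eq:set}, $|J|\ge Te^{-4B_1}-1\ge t_*\ge\sqrt T$.

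The sum of $\xi$ over $J$, and over $[1,\lceil t_*\rceil]$, is at least $t_*/2$. Since $\E_qH\le B_1$, there are $j\in J$ and $j'\le\lceil t_*\rceil$ such that
\[
\E_q(\sqrt{\Lambda_r}-1)^2\le\eta^2:=4B_1/t_*\le1/64,\qquad r\in\{j,j'\}.
\]
For these $r$, we have $\E_q\Lambda_r/(\E_q\sqrt{\Lambda_r})^2\le1+4\eta^2$. This ratio is a product over components, and each factor is at least one. Write $\rho_r=\sqrt{\lambda_r(\theta_l)}$ and $\mu_r=\E\rho_r$, and let $\|\cdot\|$ be the $L^2(q_l)$ norm. We obtain
\[
\|\rho_r-\mu_r\|\le2\eta\mu_r,\qquad r\in\{j,j'\}.
\]
With probability at least $1/4$ we have $\rho_j=1$. Hence $|1-\mu_j|\le4\eta\mu_j$, so $\mu_j\le2$ and $\|\rho_j-1\|\le12\eta$.

If $j'\ge j$, then $|\rho_{j'}-1|\le|\rho_j-1|$ pointwise. If $j'<j$, then $\rho_{j'}=\rho_j$ on $\{n\ge j\}$, which has probability at least $1/4$; thus $|\mu_{j'}-1|/2\le2\eta\mu_{j'}+12\eta$. In both cases $\|\rho_{j'}-1\|\le C\eta$. By the Cauchy--Schwarz inequality,
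\[
\E\big[|s-1|\one\{n\ge t_*\}\big]\le\E|\rho_{j'}^2-1|\le C\eta .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

By Kolmogorov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:pert}
\max_n\Big|\sum_{j\le n}(X_j-\xi_j)\Big|\le C\|v\|_* .
\end{equation}
We work on this event and that of Lemma~\ref{l:null}, and replace $\delta$ by $\delta/3$ at the end. If the constant in \eqref{eq:cond} is large, then so is $T$, and Lemma~\ref{l:scan} gives $\bar\xi_I\ge1/2$ whenever $|I|\ge\sqrt T$.

The contribution of the changes to the ELBO is
\[
P(q):=\cL_X(q)-\cL_\xi(q)=-\frac12\sum_{j>c_*T}\Big(\prod_lm_{l,j}-1\Big)(X_j-\xi_j).
\]
Let $\mathcal S=\{q\in\cQ:\cL_X(q)\ge\cL_X(q^0)-M\}$.

\textit{Step 1: $|P|$ takes no value in $(1,2]$ on $\mathcal S$.} Let $q\in\mathcal S$ and $|P(q)|\le2$. By \eqref{eq:init}, $\cL_\xi(q)\ge-CL-M-2$. Lemma~\ref{l:null} gives
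\begin{equation}\label{eq:trap}
\E_qH+\sum_l\KL(\alpha_l\|U)\le B_1:=C'B,\qquad\cL_X(q)\le CB,
\end{equation}
for a constant $C'$. We take $C'$ so large that $B_1\ge1$ and $t_*=Te^{-5B_1}\le c_*T/2$.

Note that $m_{l,j}-m_{l,j+1}=\E_{q_l}[(s-1)\one\{n=j\}]$ and $m_{l,T+1}=1$. By Lemma~\ref{l:amp}, each sequence $m_{l,\cdot}$ has total variation at most $e^{CB}/\sqrt T$ on $[t_*,T+1]$. Their product has total variation at most $(1+e^{CB}/\sqrt T)^L-1$, which under \eqref{eq:cond} is again at most $e^{CB}/\sqrt T$ with a larger $C$. Summation by parts and \eqref{eq:pert} yield
\[
|P(q)|\le e^{CB}\|v\|_*/\sqrt T .
\]
This is at most one if the constant in \eqref{eq:cond} is large enough.

\textit{Step 2: an ascent sequence cannot cross the gap.} Join consecutive terms of the sequence by the segment $(1-t)q^i+tq^{i+1}$, $0\le t\le1$. The endpoints differ in one factor, so the segment lies in $\cQ$. Along it, the expected log-likelihood and $P$ are affine, and the divergence is convex. Hence $\cL_X$ is concave on the segment, which therefore lies in $\mathcal S$.

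Since $P(q^0)=0$, Step 1 and the intermediate value theorem give $|P(q^i)|\le1$ for all $i$. So \eqref{eq:trap} holds for every term. The three conclusions follow from \eqref{eq:trap}, \eqref{eq:set} and \eqref{eq:init}.\qed

\subsection{Proof of Corollary~\ref{cor}}

Here $\|v\|_*\le2\kappa\Delta=2h\sqrt T$. As $\delta$ is arbitrary, the claims about credible sets follow from Theorem~\ref{thm:lower}.

For the point estimates, fix $L$, so that $t_*\asymp T$, and let constants depend on $L$. Add the event $\max_n|\sum_{j\le n}(X_j-1)|\le C\sqrt T$, which has probability at least $1-\delta$. Consider the state just after any update of any component $l$. By Step 1, $\prod_{l'\ne l}m_{l',j}=1+O(T^{-1/2})$ for $j\ge t_*$. Hence $D_n-D_{n'}=O(\sqrt T)$ for all $n,n'\ge t_*$.

By Lemma~\ref{l:amp} and Jensen's inequality, some $n'\ge t_*$ has $\hat s(n')=1+O(T^{-1/2})$, and so $D_{n'}=O(\sqrt T)$. Therefore $F(n+2a_0,D_n)=O(1)$ for all $n\ge t_*$. Since $F\ge0$, \eqref{eq:post} gives $\alpha_l(n)/\alpha_l(1)=O(T^{-1/2})$ for these $n$. For large $T$, every mode is thus below $t_*\le c_*T/2$.\qed

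\subsection{Proof of Proposition~\ref{prop}}

Let $s^0\sim\mathrm{Gamma}(T,T)$. Replace the first two factors of $q^0$ by the laws of $(b,s^0/v)$ and $(a,vs^0)$. Each has divergence $O(\log T)$ from $\Pi$. Now $\E\Lambda_j$ is $1/v$ on $(a,b]$ and one elsewhere. The ELBO therefore increases by
\[
\frac12\sum_{a<j\le b}\{(v-1)\xi_j-\log v\}+O(\log T)=\Delta\phi(v)+O_P(\kappa\sqrt\Delta)+O(\log T).
\]
Both error terms are $o_P(\kappa^2\Delta)$.\qed

\section{Auxiliary lemmas for the proof of Theorem~\ref{thm:upper}}

Let $S_n=\sum_{j\le n}X_j$, $V_n=\E S_n$ and $W_n=S_n-V_n$.

\subsection{The path without noise}

Define $y_0=1$ and
\[
y_k=\frac{ay_{k-1}+\Delta v}b=v+(1-v)(a/b)^k .
\]
Number the updates $i=1,2,\ldots$, so that sweep $k$ consists of updates $2k-1$ and $2k$. We compare the factor produced by update $i$ with the point mass at $(\tau_i,u_i)$, where
\[
(\tau_{2k-1},u_{2k-1})=(b,1/y_k),\qquad(\tau_{2k},u_{2k})=(a,y_k).
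\]
Put $\beta_i=1/u_i-1$ and $z_i=|\beta_i|\sqrt T$. The sequence $y_k$ moves monotonically from $1$ to $v$. For an update $i$ in sweep $k\ge1$, it follows that
\begin{equation}\label{eq:beta}
|\beta_i|\asymp|y_k-1|\asymp\kappa\min\{1,k\Delta/T\},\qquad|\beta_{i-1}|\le C|\beta_i|,\qquad z_i\ge ch .
\end{equation}
Define $d_i$ and $\gamma_i$ by
\[
V_n+(u_{i-1}-1)V_{n\wedge\tau_{i-1}}-n=\beta_id_i(n),\qquad
\gamma_i(n)=|n-\tau_i|+\tau_i-d_i(n).
\]
Thus $\beta_id_i(n)$ is the value of $D_n$ without noise. Call $n$ \emph{far} for update $i$ if $(a+b)/2$ lies weakly between $n$ and $\tau_i$, and \emph{near} otherwise.

\begin{lemma}\label{l:pop}
For every $i\ge1$, omitting the index $i$:
\begin{enumerate}
\item[a.] $0\le d(n)\le n\wedge\tau$ and $d(\tau)=\tau$. In particular, $|n-\tau|\le\gamma(n)\le2T$.
\item[b.] $\gamma(n)\le2|n-\tau|$ on the outer side, meaning $n\ge b$ for odd $i$ and $n\le a$ for even $i$.
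\item[c.] $|\beta|\gamma(n)\ge ch\sqrt T$ if $n$ is far.
\item[d.] $F(\tau,\beta\tau)-F(n,\beta d(n))\asymp\beta^2\gamma(n)$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $d$ vanishes at zero, is linear on $[0,a]$ and on $[a,b]$, and is constant afterwards.

For $i=2k-1$, its two slopes are $(y_{k-1}-1)/(y_k-1)\in[0,1]$ and $\kappa/|\beta|\ge1$, and $d(b)=b$. For $i=2k$, they are $1$ and $-|v-y_k|/|y_k-1|$, and $d(b)=a(y_{k-1}-1)/(y_k-1)\ge0$. This proves a and b. The function $\gamma$ increases away from $\tau$. At the midpoint, $|\beta|\gamma$ equals $\kappa\Delta/2$ in the odd case and $\kappa\Delta/(2y_k)$ in the even case. This proves c.

On the convex cone $0\le D/(\beta N)\le1$, \eqref{eq:der} gives $|\partial_DF|\le C|\beta|$ and $|\partial_NF|\le C\beta^2$. This yields the upper bound in d. For $n\le\tau$, convexity gives $F(n,\beta d(n))\le d(n)\phi(1+\beta)$. The difference in d is then at least $(\tau-d(n))\phi(1+\beta)\ge c\beta^2\gamma(n)$. For $n>\tau$, combine
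\[
F(n,\beta d(n))\le\frac{d(n)}\tau F(n,\beta\tau),\qquad
c\beta^2T\le F(n,\beta\tau)\le F(\tau,\beta\tau)-c\beta^2(n-\tau),
\]
which follow from convexity, \eqref{eq:der} and $\tau\ge c_*T$.
\end{proof}

\subsection{The path with noise}

Let $\mathcal E$ be the event that, for all $n\le T$,
\[
|W_n|\le A\sqrt n\,\log^{1/3}(eT/n),\qquad n/A\le S_n\le An .
\]
On $\mathcal E$ we have $\max_n|W_n|\le A\sqrt T$. By Doob's inequality for fourth moments, the first bound fails on $(2^{-r-1}T,2^{-r}T]$ with probability $O(A^{-4}(r+1)^{-4/3})$. By the strong law, the infimum and supremum of $\bar\xi_{(0,n]}$ are almost surely positive and finite. We can therefore fix $A=A(\delta,c_*)$ with $\mathbb P(\mathcal E)\ge1-\delta$.

Let $\alpha^{(i)}$ and $\hat s_i(n)$ be the quantities in \eqref{eq:post} at update $i$. Write $\E_i$ for expectation over $n\sim\alpha^{(i)}$, and $\hat u_i=\hat s_i(\tau_i)$. Put $\hat y_i=1/\hat u_i$ for odd $i$, $\hat y_i=\hat u_i$ for even $i$, and $\hat y_0=1$. For constants $C_1,c_1$ chosen in the next proof, define
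\[
\Omega(\beta)=\max_{\tau\in\{a,b\}}\max_n\big\{C_1|\beta||W_n-W_\tau|-c_1\beta^2|n-\tau|\big\}\ge0 .
\]

\begin{lemma}\label{l:path}
There are constants $K\ge1$ and $c_0>0$ such that, on $\mathcal E$, for all large $T$ and all $i\ge1$,
\begin{equation}\label{eq:H}
\E_i\big[|\beta_i|\gamma_i(n)\big]\le K\sqrt T,\qquad
\E_i\big[\sqrt n\,|\hat s_i(n)-\hat u_i|\big]\le K,\qquad
|\hat u_i-u_i|\le\frac{|\beta_i|}{\sqrt h}.
\end{equation}
Moreover,
\begin{align}
\alpha^{(i)}(n)&\le C\beta_i^2\exp\{2\Omega(\beta_i)-c_1\beta_i^2\gamma_i(n)\},&&n\ge c_0T,\label{eq:bulk}\\
\alpha^{(i)}(n)&\le\beta_i^2(T/n)^{3/4}e^{-cz_i^2},&&n<c_0T,\label{eq:edge}
\end{align}
and, uniformly in $k\ge1$,
\begin{equation}\label{eq:rec}
\hat y_{2k-1}=\frac{a\hat y_{2k-2}+\Delta v}b+O\Big(\frac K{\sqrt T}\Big),\qquad
\hat y_{2k}=\hat y_{2k-1}+O\Big(\frac K{\sqrt T}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $i$. We drop the index $i$ and mark objects from update $i-1$ with a prime. For $i=1$, the other factor has the same mean as the point mass at $(a,1)$, so we may replace it by that point mass. It satisfies \eqref{eq:H} with $\beta_0=0$ and $\gamma_0=0$.

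The constants $c$ and $C$, and those in $O(\cdot)$, do not depend on $K$. The $o(\cdot)$ terms may depend on $K$ but are uniform in $i$ and $n$. This distinction prevents the constants from growing with $i$.

\textit{Step 1: residual sums.} We have $R_n=S_n+\E'[(\hat s'(n')-1)S_{n\wedge n'}]$ and $S_{n\wedge n'}\le A\sqrt{nn'}$. By \eqref{eq:H},
\[
R_n=S_n+(\hat u'-1)\,\E'S_{n\wedge n'}+O(K\sqrt n),\qquad|\hat u'-1|\le C|\beta'| .
\]
Since $|\beta'|\,\E'|n'-\tau'|\le K\sqrt T$, this gives
\begin{align}
R_n&=V_n+(\hat u'-1)V_{n\wedge\tau'}+O(K\sqrt T)&&\text{for all }n,\label{eq:R}\\
|D_n|&\le|W_n|+C|\beta|n+CK\sqrt n&&\text{for }n\le a.\label{eq:small}
\end{align}
By \eqref{eq:H} and Markov's inequality, with probability at least $1/2$ under the previous factor, $n'\ge c_*T/2$ and $\hat s'(n')\ge c$. Hence its mean satisfies $m'_j\ge c$ for all $j$, and $R_n\ge cn$ for all $n$.

Evaluating \eqref{eq:R} at $n=\tau$ gives \eqref{eq:rec} for the current update. Summing the errors in \eqref{eq:rec} up to the current sweep $k$,
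\[
|\hat y_i-y_k|\le\frac{CK}{\sqrt T}\sum_{r=0}^{k-1}(a/b)^r
=\frac{CK}{\sqrt T}\,\frac{b\,|y_k-1|}{\kappa\Delta}\le\frac{CK|\beta|}h .
\]
This proves the third bound in \eqref{eq:H} for large $T$.

\textit{Step 2: local errors.} Let $e_n=D_n-\beta d(n)$. By \eqref{eq:R},
\[
e_n=(\hat u'-u')V_{n\wedge\tau'}+O(K\sqrt T),\qquad\hat u'-u'=o(|\beta|).
\]
Hence $e_n=o(|\beta|T)$. We claim that, for $n\ge c_0T$ and any fixed $c_0>0$,
\begin{equation}\label{eq:loc}
|e_n-e_\tau|\le C|W_n-W_\tau|+o(|\beta|\gamma(n)).
\end{equation}
For far $n$, this follows from the previous display and Lemma~\ref{l:pop}c.

Let $n$ be near, and consider $j\in(n\wedge\tau,n\vee\tau]$. The value $\lambda_j(\tau',u')$ is the same for all these $j$; call it $\lambda$. The indicators $\one\{j\le n'\}$ and $\one\{j\le\tau'\}$ differ only if $n'$ is far for update $i-1$. By \eqref{eq:H} and Lemma~\ref{l:pop}c, this has probability $O(K/h)$. Therefore
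\[
|m'_j-\lambda|\le\frac K{\sqrt j}+|\hat u'-u'|+|u'-1|\,O(K/h)=o(|\beta|).
\]
Summing $m'_jX_j-\lambda v_j$ over these $j$ proves \eqref{eq:loc}.

\textit{Step 3: posterior ratios.} Let $f(n)=F(n+2a_0,D_n)$. Since $D_\tau=\beta\tau(1+o(1))$, we have $f(\tau)\ge cz^2$. For $n\le a$, the bound $R_n\ge cn$ and \eqref{eq:small} give
\[
f(n)\le CD_n^2/n\le C\{\beta^2n+\log^{2/3}(eT/n)+K^2\}.
\]
Recall that $z\ge ch\to\infty$. We can thus fix $c_0\le c_*/2$, independent of $K$, so that by \eqref{eq:post}, for large $T$,
\begin{equation}\label{eq:r1}
\alpha(n)/\alpha(\tau)\le(T/n)^{3/4}e^{-cz^2},\qquad n<c_0T .
\end{equation}

For $n\ge c_0T$, let $\psi_n(e)=F(n,\beta d(n)+e)-F(n,\beta d(n))$. When $e=o(|\beta|T)$, \eqref{eq:der} gives
\[
|\partial_e\psi_n(e)|\le C|\beta|,\qquad|\partial_e\psi_n(e)-\partial_e\psi_\tau(e)|\le C|\beta|\gamma(n)/T .
\]
Hence $|\psi_n(e_n)-\psi_\tau(e_\tau)|\le C|\beta||e_n-e_\tau|+o(\beta^2\gamma(n))$. Also $f(n)=F(n,D_n)+O(1)$. Combining these facts with Lemma~\ref{l:pop}d, \eqref{eq:loc} and \eqref{eq:post}, we find constants $C_1,c_1$ such that, for $n\ge c_0T$,
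\begin{equation}\label{eq:r2}
\begin{aligned}
\log\{\alpha(n)/\alpha(\tau)\}&\le-2c_1\beta^2\gamma(n)+C_1|\beta||W_n-W_\tau|+C,\\
\log\{\alpha(n)/\alpha(\tau)\}&\ge-C\beta^2\gamma(n)-C_1|\beta||W_n-W_\tau|-C .
\end{aligned}
\end{equation}
Since $\beta^{-2}=o(T)$, at least $\beta^{-2}$ indices of $[c_0T,T]$ lie on the outer side within distance $\beta^{-2}$ of $\tau$. Sum the lower bound over them and use Lemma~\ref{l:pop}b. This gives $\alpha(\tau)\le C\beta^2e^{\Omega(\beta)}$. On $\mathcal E$ we have $\Omega(\beta)\le Cz$. Now \eqref{eq:r2} gives \eqref{eq:bulk}, and \eqref{eq:r1} gives \eqref{eq:edge}.

\textit{Step 4: closing the induction.} By \eqref{eq:bulk} and \eqref{eq:edge},
\[
\alpha(\beta^2\gamma>x)\le Cz^2e^{Cz-c_1x}+Cz^2e^{-cz^2}.
\]
Take $x$ to be a large constant times $z$ and use $\beta^2\gamma\le2z^2$. We get $\E_i[\beta^2\gamma]\le Cz$, that is, $\E_i[|\beta|\gamma]\le C\sqrt T$.

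For $n\ge c_0T$, \eqref{eq:post} and \eqref{eq:loc} give
\[
|\hat s(n)-\hat u|\le\frac CT\big(|D_n-D_\tau|+|\beta||n-\tau|\big)\le\frac CT\big(|\beta|\gamma(n)+\sqrt T\big).
\]
These indices contribute at most $C$ to $\E_i[\sqrt n\,|\hat s(n)-\hat u|]$. For $n<c_0T$, \eqref{eq:small} gives
\[
\sqrt n\,|\hat s(n)-\hat u|\le C\{\log^{1/3}(eT/n)+z+K\}.
\]
By \eqref{eq:edge}, these indices contribute $o(1)$. The first two bounds in \eqref{eq:H} therefore hold with a constant that does not depend on $K$. We take $K\ge1$ to be at least that constant.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We work on $\mathcal E$; recall that $\delta$ is arbitrary. For deterministic $\beta$, split the indices into $\beta^2|n-\tau|\le1$ and the blocks $2^{r-1}<\beta^2|n-\tau|\le2^r$, $r\ge1$. Kolmogorov's inequality gives, for $x\ge1$,
\[
\mathbb P\{\Omega(\beta)>x\}\le C\sum_{r\ge0}\frac{2^r}{(x+2^r)^2}\le\frac Cx .
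\]
Thus $\Omega(\beta)=O_P(1)$. Summing \eqref{eq:bulk} and \eqref{eq:edge} gives
\begin{equation}\label{eq:tail}
\alpha^{(i)}\big(|n-\tau_i|>x\beta_i^{-2}\big)\le Ce^{2\Omega(\beta_i)-c_1x}+o(1).
\end{equation}

\textit{Part a.} The credible set is a smallest set of mass above $p$, so \eqref{eq:tail} shows that it has $O_P(\beta_i^{-2})$ elements. Conversely, the indices below $c_0T$ have total mass $o(1)$, and by \eqref{eq:bulk} the others each have mass at most $C\beta_i^2e^{2\Omega(\beta_i)}$. Hence its size is $\asymp_P\beta_i^{-2}$. Now apply \eqref{eq:beta}.

\textit{Part b.} The ELBO increment at an update equals the divergence $\KL(q_l^{\rm old}\|q_l^{\rm new})$. Consider an update $i$ in a sweep $k$ with $|y_{k-1}-1|\le\kappa/2$, and set $\hat u_{-1}=\hat u_0=1$. By \eqref{eq:H}, $|v-\hat y_{2k-2}|\ge\kappa/3$. By \eqref{eq:rec},
\[
|\hat u_i-\hat u_{i-2}|\ge c\kappa\Delta/T-CK/\sqrt T\ge ch/\sqrt T .
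\]
Under the new factor, $\sqrt T(s-\hat u_i)$ is tight, uniformly in $i$. This follows from \eqref{eq:H}, \eqref{eq:edge} and $\mathrm{Var}(s\mid n)=\hat s_i(n)^2/(a_0+n/2)$. Under the old factor, $\sqrt T(s-\hat u_{i-2})$ is tight, for the same reason or because $s\sim\mathrm{Gamma}(T,T)$.

Since $h\to\infty$, the total variation distance between the two factors tends to one. Their divergence therefore tends to infinity, uniformly over these updates. So the algorithm can stop in sweep $k$ only if $|y_{k-1}-1|>\kappa/2$. As $|y_{k-1}-1|\le\kappa(k-1)\Delta/b$, this requires $k-1>c_*T/(2\Delta)$.

\textit{Part c.} The algorithm does stop, because the ELBO is bounded above. At that time, by part b, both factors come from updates with $c\kappa\le|\beta_i|\le C\kappa$. The same is true after any $k\ge T/\Delta$ sweeps. For $|\beta|\ge\beta_*>0$, the definition gives $\Omega(\beta)\le(|\beta|/\beta_*)\Omega(\beta_*)$. Hence the supremum of $\Omega(\beta_i)$ over all these updates is $O_P(1)$. We restrict to an event of probability at least $1-\delta$ on which it is at most $C$.

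By \eqref{eq:tail}, there is $x=x(p,\delta)\ge1$ such that the indices farther than $x\kappa^{-2}$ from $\tau_i$ have mass at most $(1-p)/2$. Let $n$ belong to the credible set. The indices whose probability is at most $\alpha^{(i)}(n)$ have total mass at least $1-p$. At least $(1-p)/2$ of this mass lies within $x\kappa^{-2}$ of $\tau_i$. Therefore
\[
\alpha^{(i)}(n)\ge c(1-p)\kappa^2/x .
\]
Since $z_i^2\ge c\kappa^2T\gg\log T$, \eqref{eq:edge} rules out $n<c_0T$. Then \eqref{eq:bulk} forces $|n-\tau_i|=O(\kappa^{-2})$. The same argument applies to every mode.\qed

\end{document}
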